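# The Complexity of Ranking Hypotheses in Optimality Theory: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

*How many data points can the rankings of* k *constraints classify in every possible way? Riggle (2009) gives the answer* k−1 *for this Vapnik-Chervonenkis dimension (VCD), first for Elementary Ranking Conditions and then for arbitrary candidates. I prove the first result by one application of the pigeonhole principle. The second cannot be proved as stated, because it is false: five constraints can shatter five candidates, and the worst-case VCD is asymptotic to* k log₂ k. *The pigeonhole argument does, however, give the exact bound* k−1 *for arbitrary candidate sets when shattering takes account of which candidate wins. It also shows that rankings can be learned from a number of examples linear in* k.

## 1. Introduction

How much freedom does a learner have in choosing a grammar in Optimality Theory (OT; Prince and Smolensky 1993)? An OT **system** consists of inputs, a nonempty set of candidates for each input, and $k \ge 2$ constraints $C_1,\dots,C_k$ that assign each candidate a natural number of violations. A **ranking** lists the constraints from highest to lowest.

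**Definition 1**
Candidate $a$ **beats** candidate $b$ under a ranking if they have the same input and the highest constraint that distinguishes them assigns fewer violations to $a$. A candidate that nothing beats is **optimal**.

**Definition 2**
A set $S$ of candidates is **shatterable** if, for each $T \subseteq S$, some ranking makes the members of $T$ optimal and the members of $S-T$ nonoptimal. The **VCD** of a system is the largest size of such a set (Vapnik and Chervonenkis 1971).

Different subsets need different rankings, so the VCD is at most $\log_2 k!$. Riggle (2009) seeks to improve this to $k-1$ in two stages. His Theorem 2, which I call the **ERC bound**, concerns single comparisons between two candidates. His Theorem 3, the **candidate bound**, asserts that every system has VCD at most $k-1$ in the sense of Definition 2.

Riggle's proof of the ERC bound is an induction on minors that rests on Prince's (2002) theory of fusion. The shortest alternative I know goes through weighted constraints (cf. Bane, Riggle, and Sonderegger 2010). It simulates rankings by rapidly decreasing weights, turns comparisons into half-spaces, and bounds the VCD of half-spaces by linear algebra. The proof in Section 3 needs no fusion, induction, weights, or linear algebra. It moves one constraint in one ranking, and it applies equally to inputs with any number of candidates.

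I do not prove the candidate bound, since Section 4 refutes it for every $k \ge 5$. The counterexample adapts a construction for partial orders due to Duan, Ouyang, and Wang (2024). The same section finds the true growth of the VCD and proves a corrected $k-1$ bound for arbitrary systems. Section 5 draws the consequence for learning. None of the proofs depends on a cited result.

## 2. Elementary Ranking Conditions

I use Prince's (2002) notation for the ranking information in a comparison.

**Definition 3**
An **Elementary Ranking Condition** (ERC) marks each constraint W, L, or $e$. It is **true** of a ranking if every constraint marked L is outranked by some constraint marked W. A ranking **satisfies** a set of ERCs if all of them are true of it.

**Example 1**
The ERC $\langle \mathrm W,\mathrm W,e,\mathrm L\rangle$ is true exactly when $C_1$ or $C_2$ outranks $C_4$.

An ERC that is not all $e$'s is true just when its highest-ranked mark other than $e$ is W. Exchanging its W's and L's therefore reverses its truth value under every ranking. The result is called its **negation**.

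For candidates $a$ and $b$ with the same input, $erc(a,b)$ marks a constraint W, L, or $e$ according as $a$ has fewer, more, or equally many violations of it. This ERC is true exactly when $b$ does not beat $a$. Hence $a$ is optimal under exactly the rankings that satisfy

$$ERCS(a)=\{erc(a,b) : b \text{ has the same input as } a\}.$$

Conversely, any ERC set can serve as the condition for a candidate to be optimal.

**Lemma 1**
For any ERC sets $\Omega_1,\dots,\Omega_m$ over $k$ constraints, there is a system with $k$ constraints and candidates $x_1,\dots,x_m$, for distinct inputs, such that $x_i$ is optimal under exactly the rankings that satisfy $\Omega_i$.

*Proof:* Let $x_i$ violate every constraint once. For each $\alpha\in\Omega_i$, give $x_i$ a rival $y$ with two violations where $\alpha$ has W, one where it has $e$, and none where it has L. Then $erc(x_i,y)=\alpha$. Admit no other candidates. □

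## 3. The VCD of Elementary Ranking Conditions

**Definition 4**
A set of $m$ ERCs is **shatterable** if each of the $2^m$ patterns of truth values is produced by some ranking.

Put the $k!$ rankings in dictionary order: one ranking is **earlier** than another if it has the lower-indexed constraint at the first position where they differ. The key fact is that $k-1$ pieces of evidence always suffice to determine the earliest ranking that fits the evidence.

**Lemma 2**
*Promotion Lemma.* Let $\mathcal R$ be the earliest ranking that satisfies the ERC sets $\Omega_1,\dots,\Omega_m$. If $m\ge k$, then one of these sets can be dropped so that $\mathcal R$ is still the earliest ranking that satisfies the rest.

*Proof:* Suppose not. Then for each $i$, some ranking $\mathcal R_i$ earlier than $\mathcal R$ satisfies every set but $\Omega_i$. Let $P_i$ be the longest common initial segment of $\mathcal R_i$ and $\mathcal R$, and let $D_i$ be the next constraint in $\mathcal R_i$. This constraint stands higher in $\mathcal R_i$ than in $\mathcal R$, so it is not the top constraint of $\mathcal R$. That leaves $k-1$ possibilities, so $D_i=D_j=D$ for some $i\ne j$. Say that $P_i$ is contained in $P_j$.

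In $\mathcal R$, promote $D$ to the position just after $P_j$. The resulting ranking $\mathcal R^*$ begins with $P_jD$, as $\mathcal R_j$ does, so it is earlier than $\mathcal R$.

Take any ERC $\alpha$ from any of the sets. If $\alpha$ marks a constraint other than $D$ with L, that constraint has a W above it in $\mathcal R$, and hence also in $\mathcal R^*$. If $\alpha$ marks $D$ with L, then $\alpha$ has a W in $P_i$ or $P_j$, because it is true of $\mathcal R_i$ or $\mathcal R_j$. That W is above $D$ in $\mathcal R^*$. Thus $\mathcal R^*$ satisfies all the sets, contrary to the choice of $\mathcal R$. □

**Theorem 1**
The maximum size of a shatterable set of ERCs over $k$ constraints is $k-1$.

*Proof:* The $k-1$ ERCs "$C_i$ outranks $C_k$," for $i<k$, are shatterable, since each $C_i$ can be placed on either side of $C_k$.

Suppose that $m\ge k$ ERCs are shatterable. Go through the rankings in dictionary order, and let $\mathcal R$ be the one that supplies the last missing pattern. Negate the ERCs that are false of $\mathcal R$, and apply Lemma 2 with one ERC in each set. It follows that some $m-1$ of the truth values under $\mathcal R$ occur together under no earlier ranking. The pattern that keeps these values and reverses the remaining one is therefore still missing after $\mathcal R$, a contradiction. □

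This completes the proof of the ERC bound. Two of its ingredients have precedents. The harmlessness of promoting a constraint whose L's are already dominated underlies Recursive Constraint Demotion (Tesar and Smolensky 2000) and the description of ERC sets as antimatroids (Merchant and Riggle 2016). Determining the earliest consistent hypothesis from a few examples, whose number then bounds the VCD, is the idea of an order compression scheme (Darnstädt et al. 2016). What I add is the pigeonhole argument that joins the two.

## 4. The VCD of Optimality Theory

The proof of Theorem 1 uses the fact that the falsity of an ERC is expressed by another ERC. The failure of a candidate is different. It says only that *some* rival wins, and the freedom to choose that rival permits larger shatterable sets.

**Theorem 2**
For each $k\ge3$, there is a system with $k$ constraints and at most three candidates per input that has a shatterable set of $2k-5$ candidates. Hence the candidate bound is false for every $k\ge5$.

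*Proof:* By Lemma 1, there are candidates $s$ and $p_j,q_j$, for $4\le j\le k$, with the following conditions, each of which consists of at most two ERCs:

- $s$ is optimal iff $C_1$ outranks $C_2$.
- $p_j$ is optimal iff $C_1$ outranks $C_j$, and $C_2$ outranks $C_j$.
- $q_j$ is optimal iff $C_1$ or $C_2$ outranks $C_j$, and $C_j$ outranks $C_3$.

Place $C_1$ and $C_2$ above $C_3$, in the order that gives $s$ the desired status. In either order, the four slots available to $C_j$ have these effects:

| Slot of $C_j$ | $p_j$ optimal? | $q_j$ optimal? |
|---|---|---|
| above both $C_1$ and $C_2$ | no | no |
| between $C_1$ and $C_2$ | no | yes |
| below both, but above $C_3$ | yes | yes |
| below $C_3$ | yes | no |

The slots for different $j$ can be chosen independently. So these $1+2(k-3)$ candidates form a shatterable set. □

**Example 2**
For $k=5$ there are five inputs. Each member of the shatterable set has the violation vector $(1,1,1,1,1)$, and its rivals have the following vectors.

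| Member | Rivals |
|---|---|
| $s$ | $(2,0,1,1,1)$ |
| $p_4$ | $(2,1,1,0,1)$, $(1,2,1,0,1)$ |
| $q_4$ | $(2,2,1,0,1)$, $(1,1,0,2,1)$ |
| $p_5$ | $(2,1,1,1,0)$, $(1,2,1,1,0)$ |
| $q_5$ | $(2,2,1,1,0)$, $(1,1,0,1,2)$ |

The device of reading two bits from a position among three reference elements comes from Duan, Ouyang, and Wang (2024, Theorem 1.4). They show that the total orders on $k$ points shatter a set of $2(k-3)$ partial orders. They do not discuss OT, but by Lemma 1 their result already contradicts the candidate bound for $k\ge6$. The disjunction in the condition for $q_j$ gains one more candidate. For $k\le3$ the candidate bound holds because $k!<2^k$; I do not treat $k=4$.

Example 2 also locates the error in Riggle (2009). His Lemma 4 says that one candidate and one constraint can always be deleted while preserving shatterability. Two such deletions would leave three candidates shattered by only six rankings. The proof of that lemma infers a statement about *every* partial exclusion from the failure of W-uniqueness, whereas negating his Definition 14 gives a statement only about *some* partial exclusion.

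No other linear bound can replace $k-1$. Indeed, the counting bound is asymptotically exact. The next proof stores information in the labels of a growing set, as in the write-once memory codes of Rivest and Shamir (1982).

**Theorem 3**
The largest VCD of a system with $k$ constraints is $k\log_2k-O(k\log\log k)$.

*Proof:* The upper bound is $\log_2k!\le k\log_2k$. For the lower bound, put

$$r=\lceil\log_2k\rceil,\qquad t=\left\lfloor \frac{k}{r+2}\right\rfloor,\qquad N=(t/r)^r,\qquad b=\left\lfloor\log_2\frac{N}{2k}\right\rfloor,$$

with $k$ large enough that $t\ge r$ and $b\ge1$. Note that $2^b\le N\le\binom tr\le2^k$. Call $t$ of the constraints *markers*, $M_1,\dots,M_t$, and call the others *plain*. There are at least $t(r+1)$ plain constraints.

Give each set $X$ of plain constraints an independent, uniformly random label $h(X)\in\{0,1\}^b$. If $|X|\le(t-1)r$, there are at least $\binom tr\ge N$ ways to extend $X$ by $r$ plain constraints. The probability that none of these extensions has a given label $v$ is at most $(1-2^{-b})^N\le \exp(-2k)$. There are at most $4^k$ pairs $(X,v)$, and $4^k\exp(-2k)<1$. We can therefore fix $h$ so that every such $X$ has an extension with every label.

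For $1\le j\le t$ and $1\le \ell\le b$, let $\Omega_{j,\ell}$ contain the ERC

> "some plain constraint outside $X$ outranks $M_j$"

for each set $X$ of $jr$ plain constraints whose label has $0$ in position $\ell$. Let $x_{j,\ell}$ be the corresponding candidates from Lemma 1.

Given any $v_1,\dots,v_t\in\{0,1\}^b$, start from the empty set and choose successive extensions $X_1\subset\dots\subset X_t$ with $|X_j|=jr$ and $h(X_j)=v_j$. Take a ranking that begins

$$X_1,\ M_1,\ X_2-X_1,\ M_2,\ \dots,\ X_t-X_{t-1},\ M_t.$$

The plain constraints above $M_j$ are exactly those in $X_j$. So the ERC for $M_j$ and a set $X$ of size $jr$ is false iff $X_j\subseteq X$, that is, iff $X=X_j$. Hence $x_{j,\ell}$ is optimal iff $v_j$ has $1$ in position $\ell$, and the set of $tb$ candidates is shatterable.

Finally, $tb\ge tr\log_2(t/r)-t(\log_2k+2)$. Here $tr=k-O(k/\log k)$ and $\log_2(t/r)=\log_2k-O(\log\log k)$, while the subtracted term is at most $k$. □

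The bound $k-1$ returns once we record which rival wins. Call the set of optimal candidates for an input the **outcome** of a ranking at that input. Minimizing the constraints one after another shows that an outcome is nonempty and consists of all the input's candidates with one particular violation vector. So if $x$ belongs to an outcome, the rankings with that outcome are exactly those that satisfy $ERCS(x)$.

The following notion of shattering for many-valued functions is that of Daniely and Shalev-Shwartz (2014), in the formulation of Brukhim et al. (2022). For two-valued functions it is ordinary shattering.

**Definition 5**
An **outcome pattern** on a finite set $I$ of inputs lists their outcomes under a single ranking. The set $I$ is **DS-shatterable** if there is a nonempty family $F$ of outcome patterns such that, for every $f\in F$ and $i\in I$, some member of $F$ differs from $f$ at $i$ and nowhere else.

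**Theorem 4**
In every system with $k$ constraints, a DS-shatterable set has at most $k-1$ inputs. Some systems attain this bound.

*Proof:* Suppose that $F$ is such a family and $|I|\ge k$. Go through the rankings in dictionary order, and let $\mathcal R$ supply the last missing member $f$ of $F$. Choose $x_i$ in its outcome at each input $i$. Then $\mathcal R$ is the earliest ranking that satisfies all the sets $ERCS(x_i)$. By Lemma 2, there is an $i$ such that no earlier ranking agrees with $f$ on $I-\{i\}$. A member of $F$ that differs from $f$ only at $i$ is therefore still missing, a contradiction.

To attain the bound, apply Lemma 1 to the $k-1$ ERCs "$C_i$ outranks $C_k$," with one ERC per input. □

In particular, the candidate bound holds when each candidate is tested against a fixed rival.

**Corollary 1**
Let $S$ be a shatterable set of candidates, and assign each $x\in S$ a rival $x'$ with the same input. If the shattering rankings can be chosen so that $x'$ is optimal whenever $x$ is not, then $|S|\le k-1$.

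*Proof:* Two members of $S$ with the same input would be optimal together under some ranking, so they would have equal violations and could never be separated. The inputs are therefore distinct. The outcome patterns of the shattering rankings on these inputs form a family as in Definition 5. □

## 5. Conclusions

The value $k-1$ is exact for ERCs and for DS-shattering. Under Definition 2 it bounds the VCD when inputs have at most two candidates, but it can fail when they have three. With unrestricted candidate sets, the VCD can be $(1-o(1))\,k\log_2k$. These are worst cases, and particular linguistic constraint sets may have much smaller dimension.

Riggle's purpose in bounding the VCD was to show that a number of examples linear in $k$ suffices for learning. Lemma 2 establishes this directly for the learner that returns the earliest ranking consistent with its data. That ranking can be built from the top, by repeatedly placing the lowest-indexed remaining constraint whose L's are all dominated by W's already placed. No backtracking is needed, because promoting such a constraint to the next position preserves consistency.

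Suppose that examples are drawn independently from any distribution on the candidates that are optimal under a teacher's ranking. The **error** of a ranking is the probability that a new example is not optimal under it. The following proof uses the block argument of Bousquet et al. (2020) for stable compression schemes.

**Corollary 2**
Let $0<\epsilon,\delta<1$, and let $n$ be a multiple of $2(k-1)$ with

$$n\ \ge\ \frac2\epsilon\left((k-1)\ln4+\ln\frac1\delta\right).$$

With probability at least $1-\delta$, the earliest ranking consistent with $n$ examples has error at most $\epsilon$.

*Proof:* Divide the examples into $2(k-1)$ equal blocks, and pool the ERCs within each block. By repeated use of Lemma 2, the learner's ranking equals $\mathcal R_J$ for some set $J$ of $k-1$ blocks, where $\mathcal R_J$ is the earliest ranking consistent with those blocks. For fixed $J$, the other $n/2$ examples are independent of $\mathcal R_J$. So the probability that $\mathcal R_J$ has error greater than $\epsilon$ and yet fits all of them is at most $\exp(-\epsilon n/2)$. There are at most $4^{k-1}$ choices of $J$, and $4^{k-1}\exp(-\epsilon n/2)\le\delta$. □

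This guarantee concerns one learner, whereas a VCD bound would have covered every consistent learner. Daniely and Shalev-Shwartz (2014) show that the distinction matters for multiclass linear predictors. With that qualification, linear sample complexity holds for every OT system, whatever its constraints and candidate sets.
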